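\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\begin{document}
\title{\Large OPAL: One-Pass Approximate Leverage Scores\\ with Sharp Thresholds for Their Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the memory needed to approximate all leverage scores of an $m\times n$ matrix of condition number at most $\kappa$ when its columns are read once, in order. As a function of the approximation factor, the memory is a staircase. Its steps occur exactly at the worst-case factors $\alpha_1>\alpha_2>\cdots$ of $1,2,\ldots$ conjugate gradient iterations, the first being the Kantorovich constant $(\kappa+\kappa^{-1})^2/4$. Above $\alpha_1$ the memory is $\widetilde\Theta(m)$ bits. Between $\alpha_q$ and $\alpha_{q-1}$ it is $\widetilde\Theta(m\sqrt n+m^{2/q}n^{2-3/q})$. The lower bounds hold for arbitrary randomized algorithms. We also show that the mean relative error behaves differently: it can be brought below any $\varepsilon$ with $(m+n^2)(\kappa\varepsilon^{-1}\log m)^{\mathcal O(1)}$ bits. On a tall, well-conditioned matrix, high accuracy on every row therefore costs about $\sqrt n$ bits per row, while high accuracy on $99\%$ of the rows costs polylogarithmically many.
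\end{abstract}

\section{Introduction}\label{sec:intro}

The leverage score of a row of a data matrix measures how strongly that row pulls a least-squares fit towards itself. Statisticians use these scores to flag unusual observations, and randomized numerical linear algebra ($\mathtt{RandNLA}$) uses them as sampling probabilities \cite{DMMW,Woo}.

Eshragh, Yerbury, Nazari, Roosta and Mahoney \cite{SALSA} proposed computing the scores one column at a time. Their algorithm, $\mathtt{SALSA}$, regresses each new column on the earlier ones and adds the normalized squared residual to the current scores. They bound the largest relative error in terms of the condition number, measure the mean relative error in experiments, and put forward low memory use as a main attraction. However, each step of $\mathtt{SALSA}$ returns to earlier columns, so the whole matrix has to remain in storage.

This suggests a question. \emph{If a column cannot be revisited, how much of a well-conditioned matrix must be remembered in order to report its leverage scores?} The input has $mn$ entries and the output has $m$. The difficulty is that late columns decide which features of the early columns matter.

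Our contributions are as follows:
\begin{itemize}
\item[(a)] A one-pass algorithm, $\mathtt{OPAL}$, that for each fixed $q$ comes arbitrarily close to the accuracy guaranteed by $q$ conjugate gradient steps, for all rows and all column prefixes at once, in memory polynomially smaller than the matrix.
\item[(b)] A lower bound that matches $\mathtt{OPAL}$ both in the memory and in the exact approximation factor at which the memory jumps.
\item[(c)] A second algorithm, $\mathtt{MOPAL}$, that achieves arbitrarily small mean relative error with polylogarithmic memory per row and $\widetilde{\mathcal O}(n^2)$ shared bits.
\end{itemize}

Section~\ref{sec:background} sets up the model and reviews earlier work. Section~\ref{sec:uniform} states the results for the largest relative error, and Section~\ref{sec:mean} those for the mean. All proofs are in Appendix~\ref{sec:proofs}.

\subsubsection*{Notation}
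Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Euclidean and trace inner products. The condition number $\kappa(\bm A)$ is the ratio of the extreme singular values. Logarithms are natural, and a tilde on $\mathcal O$ or $\Theta$ hides powers of $\log m$.

\section{Background}\label{sec:background}

\subsection{Leverage Scores in One Pass}
Let $\bm A\in\R^{m\times n}$ have columns $\bm a_0,\ldots,\bm a_{n-1}$, and let $\bm A_{m,d}$ consist of the first $d$ of them. If $\bm u\tp$ is the $i^{\rm th}$ row of $\bm A_{m,d}$, its leverage score is
\[
\ell_{m,d}(i)=\bm u\tp\bm G^{-1}\bm u,\qquad \bm G=\bm A_{m,d}\tp\bm A_{m,d}.
\]
We abbreviate $\ell_{m,n}$ to $\ell$. Throughout, $\bm A$ has full column rank and integer entries of absolute value at most $m^8$; any larger fixed exponent gives the same results. A bound $\kappa\ge\kappa(\bm A)$ is given, and it then holds for every $\bm A_{m,d}$.

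\begin{definition}[One-Pass Algorithms]
A one-pass algorithm with $S$ bits has a state in $\{0,1\}^S$. Each new state is an arbitrary function of the old state, the current column, its index, and a random string that is not charged to the memory. The output is a function of the final state and the random string. We let $\mathrm{Mem}(m,n,\kappa,\alpha)$ be the least $S$ for which some such algorithm, on every admissible $\bm A$ and with probability at least $2/3$, returns estimates with
\[
\ell(i)\le\hat\ell(i)\le\alpha\,\ell(i)\qquad\text{for }i=1,\ldots,m .
\]
\end{definition}

\subsection{Sketching Tools}\label{sec:tools}
A \emph{sign sketch} of size $k$ is a matrix $\bm\Phi$ with $k$ rows and independent uniform entries $\pm k^{-1/2}$. We use three known facts.
\begin{itemize}
\item[(F1)] $\langle\bm{\Phi x},\bm{\Phi y}\rangle$ has mean $\langle\bm x,\bm y\rangle$ and variance at most $2\|\bm x\|^2\|\bm y\|^2/k$. Four-wise independence suffices for this \cite{AMS}.
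\item[(F2)] If $\bm X$ has $n$ columns, size $\mathcal O((n+\log(1/\delta))/\epsilon^2)$ gives $(1-\epsilon)\bm X\tp\bm X\preceq(\bm{\Phi X})\tp\bm{\Phi X}\preceq(1+\epsilon)\bm X\tp\bm X$ with probability $1-\delta$ \cite{Woo}. We then call $\bm\Phi$ an $\epsilon$-embedding.
\item[(F3)] Let a nonzero integer vector $\bm v$ be given by additive updates, with dimension, magnitudes and number of updates at most $m^{\mathcal O(1)}$. An \emph{$\ell_2$-sampler} uses $(\log m)^{\mathcal O(1)}$ bits and returns an index $\nu$ whose law is within $m^{-C}$ in total variation of $\bm v(\nu)^2/\|\bm v\|^2$, for any fixed $C$ \cite{JW}.
\end{itemize}

\subsection{Related Work}
The method of Drineas et al.\ \cite{DMMW} approximates all scores without any condition on $\kappa$, but it reads the matrix twice. Online row sampling \cite{CMP,GKPZZ} needs only one pass, but there the \emph{rows} arrive, and the aim is a spectral approximation. We know of no earlier study of the question above.

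The closest results concern a single vector. Raz \cite{Raz} showed that about $\sqrt n$ bits suffice to evaluate a bounded quadratic form that is revealed later, and Gosset and Smolin \cite{GS} achieved this with linear sketches. A matching one-way lower bound follows from Gavinsky et al.\ \cite{GKKRW}. Sketching every row in this way and adding (F2) gives $\widetilde{\mathcal O}(m\sqrt n+n^2)$ bits for fixed $\kappa$ and $\alpha$. This is the best bound for arbitrary $\alpha>1$ that we can extract from the literature, and it saves nothing when $m=\mathcal O(n)$. Our results show exactly for which $\alpha$ (one boundary value aside) its first term is needed, replace its second term by the correct smaller one, and remove its first term for the mean error.

Products of bilinear sketches were used to estimate traces of matrix powers by Braverman et al.\ \cite{BCKLWY}, following Li, Nguyen and Woodruff \cite{LNW}. The moment estimator in $\mathtt{OPAL}$ is a diagonal version of theirs with unequal sketch sizes. The passage from moments to $\bm u\tp\bm G^{-1}\bm u$ is classical \cite{GM}. The lower bounds for Schatten norms in \cite{LW,BCKLWY,BKKS} use sparse matrices and are at most about linear in the dimension, while the dense bounds of Yang \cite{Yang} concern linear sketches and general turnstile streams. Ours must be superlinear and hold when each entry is seen once. We borrow from Klartag and Regev \cite{KR} the use of spherical hypercontractivity in communication lower bounds. Products of alternately held unitary matrices also appear in \cite{Raz,AA}.

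$\mathtt{MOPAL}$ is inspired by the ``pretty good measurement'' of quantum information \cite{BK}, and by Aaronson's observation \cite{Aar} that predicting most measurements of a state is far cheaper than predicting all of them. That measurement depends on the entire data set. We construct a substitute that can be generated one coordinate at a time.

\section{$\mathtt{OPAL}$: The Largest Relative Error}\label{sec:uniform}

\subsection{The Memory Staircase}
For $\kappa>1$ and $q\ge1$, define
\begin{equation}\label{eq:alpha}
\alpha_q=\alpha_q(\kappa):=\left(\frac{1+\rho^{2q}}{1-\rho^{2q}}\right)^2,\qquad \rho:=\frac{\kappa-1}{\kappa+1},
\end{equation}
and put $\alpha_0=\infty$. The sequence decreases to $1$, and $\alpha_1=(\kappa+\kappa^{-1})^2/4$. The number $\alpha_q$ is the Chebyshev bound on the factor by which $q$ conjugate gradient steps can underestimate $\bm u\tp\bm G^{-1}\bm u$. Define also
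\[
S_1:=m,\qquad S_q:=\max\{m\sqrt n,\ m^{2/q}n^{2-3/q}\}\quad\text{for }q\ge2 .
\]

\begin{theorem}[Memory for One-Pass Leverage Scores]\label{thm:main}
Fix $\kappa>1$, $q\ge1$ and $\alpha_q<\alpha<\alpha_{q-1}$. There are positive constants $c,C,n_0$, depending only on $\kappa$ and $\alpha$, such that for all $n\ge n_0$ and $m\ge2n$,
\[
c\,S_q\le\mathrm{Mem}(m,n,\kappa,\alpha)\le C\,S_q\log^2m .
\]
\end{theorem}

Table~\ref{tab} gives an example. If $m\ge n^{3/2}$, there is a single jump, from $m$ to $m\sqrt n$, at the Kantorovich constant. If $m=\Theta(n^\gamma)$ with $1\le\gamma<3/2$, there is a polynomial jump at every $\alpha_q$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\alpha$ & $(2.778,\infty)$ & $(1.285,2.777)$ & $(1.065,1.284)$ & $(1.016,1.064)$\\
\midrule
Memory & $n$ & $n^{3/2}$ & $n^{5/3}$ & $n^{7/4}$\\
\bottomrule
\end{tabular}
\caption{The first four steps for $\kappa=3$ and $m=2n$, up to logarithmic factors.}\label{tab}
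\end{table}

\subsection{The $\mathtt{OPAL}$ Algorithm}
The matrix $\bm W=\bm A_{m,d}\bm A_{m,d}\tp$ changes by $\bm a_d\bm a_d\tp$ when a column arrives, so linear sketches of it can be maintained. Its powers contain the moments $\mu_j(i):=\bm u\tp\bm G^j\bm u=\bm W^{j+1}(i,i)$. To turn moments into scores, let $\mathsf T_q$ be the Chebyshev polynomial and put, for $\nu>0$,
\begin{equation}\label{eq:poly}
R_\nu(\lambda):=\frac{\mathsf T_q\big(\frac{\kappa^2+1-2\lambda/\nu}{\kappa^2-1}\big)}{\mathsf T_q\big(\frac{\kappa^2+1}{\kappa^2-1}\big)},\qquad
Q_\nu(\lambda):=\frac{1-R_\nu(\lambda)^2}{\lambda}=\sum_{j=0}^{2q-1}c_j(\nu)\lambda^j .
\end{equation}
The parameter $\nu$ is a guess for the smallest eigenvalue of $\bm G$, which the algorithm never needs to learn.

\begin{algorithm}[h]
\caption{$\mathtt{OPAL}$: One-Pass Approximate Leverage Scores}\label{alg:opal}
\textbf{Input:} The columns of $\bm A$; parameters $\kappa$, $q$ and $\alpha>\alpha_q$.\smallskip

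\emph{Step 0.} Set $k=\lceil C_0S_q/m\rceil$ and $s=\min\{n,\lceil S_q/n\rceil\}$, for a large constant $C_0$.\smallskip

\emph{Step 1.} For each $j=1,\ldots,2q-1$, draw independent sign sketches $\bm\Phi_1,\ldots,\bm\Phi_j$ with $m$ columns. The first and the last have size $k$. For $1<l<j$, the size of $\bm\Phi_l$ is $n$ if $l$ is even and $s$ if $l$ is odd.\smallskip

\emph{Step 2.} Record $\lambda_*=\|\bm a_0\|^2$. As the columns arrive, maintain the squared row norms $\hat\mu_0(i)$ and the matrices $\bm W\bm\Phi_1\tp$, $\bm\Phi_l\bm W\bm\Phi_{l+1}\tp$ for $1\le l<j$, and $\bm\Phi_j\bm W$.\smallskip

\emph{Step 3.} Let $\hat\mu_j(i)$ be the median, over $\mathcal O(\log m)$ independent copies of Steps 1--2, of
\[
\bm e_i\tp(\bm W\bm\Phi_1\tp)(\bm\Phi_1\bm W\bm\Phi_2\tp)\cdots(\bm\Phi_j\bm W)\bm e_i .
\]
\textbf{Output:} $\hat\ell_{m,d}(i)=\sqrt{\alpha\alpha_q}\,\max\big\{\sum_jc_j(\nu)\hat\mu_j(i):\ \lambda_*/\kappa^2\le\nu\le\lambda_*\big\}$.
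\end{algorithm}

\begin{theorem}[Relative Errors of $\mathtt{OPAL}$]\label{thm:opal}
Fix $\kappa>1$, $q\ge1$ and $\alpha>\alpha_q$. For large $n$ and $m\ge n$, Algorithm~\ref{alg:opal} uses $\mathcal O(S_q\log^2m)$ bits. With probability at least $1-1/m$, it satisfies $\ell_{m,d}(i)\le\hat\ell_{m,d}(i)\le\alpha\,\ell_{m,d}(i)$ for all $i$ and all $d\le n$ simultaneously.
\end{theorem}

\subsection{A Matching Lower Bound}
The lower bound comes from the following problem, in which $\Sph$ is the unit sphere of $\R^N$.

\begin{definition}[The Chain Problem]\label{def:chain}
There are $r+1$ senders. They hold, respectively, a list $\bm x_1,\ldots,\bm x_{m'}\in\Sph$, a list $\bm y_1,\ldots,\bm y_{m'}\in\Sph$, and rotations $\bm U_1,\ldots,\bm U_{r-1}\in SO(N)$, one rotation per sender. Each in turn writes $S$ bits on a blackboard. A receiver holds an index $i$ and $\bm V_1,\ldots,\bm V_r\in SO(N)$. It is promised that
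\[
\bm y_i=b\,\bm P\bm x_i,\qquad \bm P:=\bm V_r\bm U_{r-1}\bm V_{r-1}\cdots\bm U_1\bm V_1,\qquad b\in\{-1,1\}.
\]
The receiver must find $b$ with probability at least $2/3$. Shared randomness is allowed.
\end{definition}

\begin{theorem}[Communication for the Chain Problem]\label{thm:chain}
Fix $r\ge1$, let $N$ be large, and let $m'\ge N$. If $r\ge2$, assume also $m'\le N^{3/2}$. Then every protocol has $S\ge c_r\,(m'^{\,2}N^{2r-1})^{1/(r+1)}$, where $c_r>0$ depends only on $r$.
\end{theorem}

In Appendix~\ref{app:main} we arrange these rotations around a cycle of length $4r$. This produces a matrix of condition number essentially at most $\kappa$ in which the sign $b$ changes one leverage score by essentially the factor $\alpha_r$. Taking $r=q-1$ matches Theorem~\ref{thm:opal}.

\section{$\mathtt{MOPAL}$: The Mean Relative Error}\label{sec:mean}

The hard instances above hide their information in a single row. The experiments in \cite{SALSA} instead report the mean absolute percentage error, which we write as a fraction:
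\[
\mathtt{MAPE}=\frac1m\sum_{i=1}^m\frac{|\hat\ell(i)-\ell(i)|}{\ell(i)} .
\]
Zero rows are answered exactly and contribute nothing. For this criterion the factor $\sqrt n$ disappears.

\begin{theorem}[Mean Relative Error in One Pass]\label{thm:mape}
For all $m\ge n\ge2$, $\kappa\ge1$ and $0<\varepsilon<1/2$, there is a one-pass algorithm with $(m+n^2)(\kappa\varepsilon^{-1}\log m)^{\mathcal O(1)}$ bits that achieves $\mathtt{MAPE}\le\varepsilon$ with probability at least $2/3$.
\end{theorem}

No assumption is made on the distribution of the rows. The core routine is Algorithm~\ref{alg:mopal}. It writes a quadratic form $\bm x\tp\bm M\bm x$, approximately and for most rows $\bm x$, as a combination of squares $\langle\bm x,\bm w_\nu\rangle^2$ with small coefficients. The probes $\bm w_\nu$ do not depend on $\bm M$, so each row only has to remember a few indices $\nu$ drawn in proportion to these squares. Each probe is a sampled row passed through the exponential of a \emph{triangular} matrix. This makes its $d^{\rm th}$ coordinate available as soon as the $d^{\rm th}$ column arrives.

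\begin{algorithm}[h]
\caption{$\mathtt{MOPAL}$: Core Routine for the Mean Error}\label{alg:mopal}
\textbf{Input:} The columns of $\bm X\in\R^{m\times n}$, whose rows $\bm x_i\tp$ have norm at most $1$; an accuracy $\eta\in(0,1)$; after the pass, a symmetric $\bm M$ with $\|\bm M\|\le1$.\smallskip

\emph{Step 0.} Let $\mathcal K$ be the set of powers of two in $[1,n]$. Set $J=|\mathcal K|$, $\Gamma=160J/\eta$ and $p=\lceil(4\Gamma J/\eta)^2\rceil$.\smallskip

\emph{Step 1.} Store $\bm{\Phi X}$ for a $\frac13$-embedding $\bm\Phi$. Let $\bm T$ be the lower triangular matrix with $\bm T+\bm T\tp=\frac3{2m}(\bm{\Phi X})\tp\bm{\Phi X}$.\smallskip

\emph{Step 2.} For each $\nu=(k,l)\in\mathcal K\times\{1,\ldots,np\}$, independently draw a uniform row index $i_\nu$ and an exponential time $t_\nu$ of mean $k$. Store row $i_\nu$, and define
$\bm w_\nu=\sqrt{k/(np)}\;e^{-t_\nu\bm T}\bm x_{i_\nu}$.
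Store $np$ further independent uniform rows for validation.\smallskip

\emph{Step 3.} For every row $i$, maintain $p$ independent $\ell_2$-samplers and a sign sketch of size $p$ of the vector $\bm v_i=(\langle\bm x_i,\bm w_\nu\rangle)_\nu$.\smallskip

\emph{Step 4.} Write $\bm H(\bm c)=\sum_\nu c_\nu\bm w_\nu\bm w_\nu\tp$. Given $\bm M$, find $\hat{\bm c}$ with entries in $[-1,1]$ minimizing the mean of $|\bm x\tp(\bm M-\Gamma\bm H(\bm c))\bm x|$ over the validation rows.\smallskip

\textbf{Output:} $\hat f_i=\Gamma\times(\text{sketched value of }\|\bm v_i\|^2)\times(\text{mean of }\hat c_\nu\text{ over the samples of row }i)$.
\end{algorithm}

Some polynomial dependence on $\kappa$ is unavoidable. In particular, without a bound on the condition number, $\Omega(mn)$ bits are needed.

\begin{proposition}[Necessity of Conditioning]\label{prop:kappa}
For large $n$, $m\ge2n$ and $\kappa\ge7$, achieving $\mathtt{MAPE}\le1/100$ with probability $2/3$ in one pass requires $\Omega(m\min\{n,\kappa^2\})$ bits.
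\end{proposition}

\begin{remark}[Scope]
Theorem~\ref{thm:main} does not decide which of the two neighbouring steps applies when $\alpha$ equals some $\alpha_q$. We have not optimized the exponent in Theorem~\ref{thm:mape}, and we do not know whether its $n^2$ term is needed. Our results concern memory, and we make no claim that either algorithm is faster than $\mathtt{SALSA}$.
\end{remark}

\appendix
\section{Technical Lemmas and Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:opal} (Relative Errors of $\mathtt{OPAL}$)}
Fix a prefix $\bm A_{m,d}$ and a row $\bm u\tp$ of it. Put $\hat{\bm G}_l=\bm A_{m,d}\tp\bm\Phi_l\tp\bm\Phi_l\bm A_{m,d}$, where $\bm\Phi_l$ has size $k_l$. The product in Step 3 equals $\bm u\tp\hat{\bm G}_1\cdots\hat{\bm G}_j\bm u$.

\begin{lemma}\label{lem:var}
If all $k_l\le n$, then $\bm u\tp\hat{\bm G}_1\cdots\hat{\bm G}_j\bm u$ has mean $\bm u\tp\bm G^j\bm u$ and variance at most $3^j\|\bm G\|^{2j}\|\bm u\|^4\cdot\frac1n\prod_{l=1}^j\frac n{k_l}$.
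\end{lemma}
\begin{proof}
Scale so that $\|\bm G\|=1$, and write $\hat{\bm G}_l=\bm G+\bm E_l$. The $\bm E_l$ are independent and centred. By (F1), $\E(\bm x\tp\bm E_l\bm y)^2\le2\|\bm x\|^2\|\bm y\|^2/k_l$. Summing over an orthonormal basis of vectors $\bm x$ gives $\E\|\bm E_l\bm y\|^2\le2n\|\bm y\|^2/k_l$.

Expand the product according to the set $I$ of positions at which $\bm E_l$ is chosen. The empty set gives the mean, and distinct sets give orthogonal terms. For nonempty $I$, use the first inequality for the leftmost position and the second for the others. The term then has second moment at most $\|\bm u\|^4n^{-1}\prod_{l\in I}2n/k_l$. Sum over $I$ and use $1+2n/k_l\le3n/k_l$.
\end{proof}

\begin{lemma}\label{lem:cheb}
We have $\ell_{m,d}(i)/\alpha_q\le\max_{\lambda_*/\kappa^2\le\nu\le\lambda_*}\bm u\tp Q_\nu(\bm G)\bm u\le\ell_{m,d}(i)$.
\end{lemma}
\begin{proof}
The upper bound holds because $Q_\nu(\lambda)\le1/\lambda$ for all $\lambda,\nu>0$. Since $\lambda_*=\bm G(1,1)$ lies between the extreme eigenvalues of $\bm G$, the value $\nu=\lambda_{\min}(\bm G)$ is allowed. For this $\nu$ the spectrum lies in $[\nu,\kappa^2\nu]$. As $\frac{\kappa^2+1}{\kappa^2-1}=\frac12(\rho+\rho^{-1})$, on that interval $|R_\nu|\le2/(\rho^q+\rho^{-q})$, which is the same as $1-R_\nu^2\ge1/\alpha_q$.
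\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:opal}}
\begin{proof}
Since $m\ge n$, we have $S_q/m\le n^{1-1/q}$, so $k\le n$ for large $n$. For $j=1$, the last factor in Lemma~\ref{lem:var} is $1/k\le1/C_0$. For $2\le j\le2q-1$, at most $q-2$ inner positions are odd, so that factor is at most $(n/k^2)(n/s)^{q-2}$. If $s=n$, this is at most $C_0^{-2}$ because $S_q\ge m\sqrt n$. Otherwise it is at most $m^2n^{2q-3}/(C_0^2S_q^q)\le C_0^{-2}$.

Given a constant $\eta>0$, take $C_0$ large. Chebyshev's inequality, the medians and a union bound show that, with probability at least $1-1/m$,
\[
|\hat\mu_j(i)-\mu_j(i)|\le\eta\|\bm G\|^j\|\bm u\|^2\qquad\text{for all }i,j,d .
\]
Now $c_j(\nu)=\nu^{-j-1}c_j(1)$, $\|\bm G\|/\nu\le\kappa^4$ for the allowed $\nu$, and $\|\bm u\|^2/\|\bm G\|\le\ell_{m,d}(i)$. Hence the maximum computed by the algorithm is within $\mathcal O(\eta)\,\ell_{m,d}(i)$ of the one in Lemma~\ref{lem:cheb}. Since $\alpha_q<\sqrt{\alpha\alpha_q}<\alpha$, a small enough $\eta$ gives the stated accuracy.

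The outer matrices in Step 2 have $mk$ entries. Of two consecutive sketches, at least one has size $k$ or $s$, so each inner matrix has at most $n\max\{k,s\}$ entries. Each copy therefore stores $\mathcal O(S_q)$ numbers. Up to the known factors $k_l^{-1/2}$, they are integers of $\mathcal O(\log m)$ bits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain} (Communication for the Chain Problem)}
All integrals over $\Sph$ and $SO(N)$ are with respect to the uniform probability measures. For a probability density $h$, let $\Ent h=\int h\log h$. A \emph{kernel} is a density $K$ on $\Sph\times\Sph$ both of whose marginals are uniform.

Let $\mathcal H_D$ be the space of spherical harmonics of degree $D$, let $h^{D}$ be the component of $h$ in it, and let $K^{D,D'}$ be the component of $K$ in $\mathcal H_D\otimes\mathcal H_{D'}$. For $N\ge3$ the $\mathcal H_D$ are absolutely irreducible, pairwise inequivalent representations of $SO(N)$. Their dimensions satisfy
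\[
\Big(\frac N{2D}\Big)^D\le\binom{N-2+D}{D}\le d_D\le N^D .
\]
We use two published inequalities. The first is hypercontractivity on the sphere \cite{Bec}:
\begin{equation}\label{eq:hyper}
\|Y\|_p\le(p-1)^{D/2}\|Y\|_2\qquad\text{for }Y\in\mathcal H_D,\ p\ge2 .
\end{equation}
The second is \cite[Propositions 9 and 11]{BCLM}: for an orthonormal basis $\bm v_1,\ldots,\bm v_N$ and probability densities $h_1,\ldots,h_N$ on $\Sph$,
\begin{equation}\label{eq:BL}
\int_{SO(N)}\prod_{l=1}^Nh_l(\bm U\bm v_l)^{1/2}\,d\bm U\le1 .
\end{equation}

\begin{lemma}\label{lem:level}
For an integer $1\le u\le N/33$, put $\omega_u(D)=(2eu/D)^D$ if $1\le D\le u$, and $\omega_u(D)=e^u$ if $D>u$.
\begin{itemize}
\item[(i)] A density $h\le e^u$ has $\|h^D\|_2^2\le\omega_u(D)$. A kernel $K\le e^u$ has $\|K^{D,D'}\|_2^2\le\min\{\omega_u(D),\omega_u(D')\}$.
\item[(ii)] For $1\le E\le u$, we have $\sum_{D\ge E}\omega_u(D)/d_D\le(33u/N)^E$.
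\end{itemize}
\end{lemma}
\begin{proof}
(i) We always have $\|h\|_2^2\le e^u$. For $D\le u$, take $p=2u/D$ and let $p'$ be its conjugate exponent. Then $\|h\|_{p'}\le e^{u/p}$, so H\"older's inequality and \eqref{eq:hyper} give $\|h^D\|_2^2=\int hh^D\le e^{u/p}p^{D/2}\|h^D\|_2$, as required. For a kernel, $\|K^{D,D'}\|_2^2\le\int\|K(\bm v,\cdot)^{D'}\|_2^2\,d\bm v\le\omega_u(D')$, and likewise in the other variable.

(ii) Let $\theta=4eu/N\le1/2$. The term of degree $D\le u$ is at most $\theta^D$. By a telescoping identity, the remaining terms sum to at most
\[
e^u\sum_{D>u}\binom{N-2+D}{D}^{-1}=e^u\,\frac{u+1}{N-3}\binom{N-2+u}{u}^{-1}\le\theta^u .
\]
The total is at most $3\theta^E\le(33u/N)^E$.
\end{proof}

For densities $f,g$ and kernels $K_1,\ldots,K_{r-1}$, define a function of $\bm V=(\bm V_1,\ldots,\bm V_r)$ by
\begin{equation}\label{eq:L}
L(\bm V)=\int_{\Sph^r}f(\bm w_0)\prod_{j=1}^{r-1}K_j(\bm V_j\bm w_{j-1},\bm w_j)\;g(\bm V_r\bm w_{r-1})\,d\bm w .
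\end{equation}

\begin{lemma}[Mixing along the Chain]\label{lem:mix}
Let $1\le k\le s\le N/33$ be integers, and suppose $f,g\le e^k$ and $K_j\le e^s$. If
$\Lambda:=N(33k/N)^2(33s/N)^{r-1}\le1/2$,
then $\int(L-1)^2\,d\bm V\le(2r+1)\Lambda$.
\end{lemma}
\begin{proof}
Let $Y,Y'$ belong to an orthonormal basis of spherical harmonics. The function $\bm V_j\mapsto\int Y(\bm w)Y'(\bm V_j\bm w)\,d\bm w$ vanishes unless $Y$ and $Y'$ have the same degree $D$, in which case it is a matrix coefficient of $\mathcal H_D$. By Schur orthogonality these coefficients are orthogonal, with squared norm $1/d_D$. Expanding every factor of \eqref{eq:L} therefore gives
\begin{equation}\label{eq:expand}
\int L^2\,d\bm V=\sum_{D_1,\ldots,D_r\ge0}\frac{\|f^{D_1}\|_2^2\;\prod_{j<r}\|K_j^{D_j,D_{j+1}}\|_2^2\;\|g^{D_r}\|_2^2}{d_{D_1}\cdots d_{D_r}} .
\end{equation}
The marginals of $K_j$ are uniform, so $K_j^{0,D}=K_j^{D,0}=0$ for $D\ge1$. Hence in a nonzero term either all degrees vanish or none does. The all-zero term equals $1=(\int L)^2$. We bound the others according to their smallest degree $E$.

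Suppose first that $E\le k$, and that it is attained at position $t$. Apply Lemma~\ref{lem:level}(i) to $f$ with $D_1$, to $K_j$ with $D_{j+1}$ if $j<t$ and with $D_j$ if $j\ge t$, and to $g$ with $D_r$. Every position is used once, except that $t$ is used twice. Multiply and divide by $d_E$, and sum over the other degrees, all of which are at least $E$. By Lemma~\ref{lem:level}(ii), the result is at most
\[
d_E\,(33k/N)^{2E}(33s/N)^{(r-1)E}\le\Lambda^E .
\]
Summing over $t$ and $E$ gives at most $2r\Lambda$.

Suppose next that all degrees exceed $k$. Bound $f$ with $D_1$, each $K_j$ with $D_{j+1}$, and $\|g^{D_r}\|_2^2$ by $e^k$. By Lemma~\ref{lem:level}(ii) with $E=k$, these terms sum to at most $\big(e\,(33k/N)(33s/N)^{r-1}\big)^k\le\Lambda^k\le\Lambda$.
\end{proof}

The next lemma shows that $S$ bits about a rotation reveal only $\mathcal O(S/N)$ bits about the image of a typical vector.

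\begin{lemma}\label{lem:ent}
Let $\bm U$ have a bounded density $F$ on $SO(N)$, and let $K(\bm v,\cdot)$ be the density of $\bm U\bm v$. Then $K$ is a kernel, and $\Ent K\le\frac2N\Ent F$.
\end{lemma}
\begin{proof}
If $\bm v$ is uniform and independent of $\bm U$, then $\bm{Uv}$ is uniform, so $K$ is a kernel. Take $h_l=K(\bm v_l,\cdot)$ in \eqref{eq:BL}, and call the integrand $\Psi$. By Jensen's inequality,
\[
\tfrac12\sum_l\Ent h_l=\int F\log\Psi\le\Ent F+\log\int\Psi\le\Ent F .
\]
Now average over a uniformly random orthonormal basis.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $0<\delta\le1/2$, and let $h$ be a density (respectively, a kernel) with $\Ent h\le H$. There is a density (respectively, a kernel) $\tilde h\le e^{2(H+1)/\delta}$ with $\|h-\tilde h\|_1\le4\delta$.
\end{lemma}
\begin{proof}
Let $u=(H+1)/\delta$. Since $x\log x\ge-1$, we have $\int_{h>e^u}h\le(H+1)/u=\delta$. Put $h'=(1-\delta)h\,\mathbf 1_{h\le e^u}$, so that $\Delta:=1-\int h'\in[\delta,2\delta]$. For a density, take $\tilde h=h'+\Delta$. For a kernel, write the marginals of $h'$ as $1-\beta_1$ and $1-\beta_2$, and take $\tilde h(\bm v,\bm w)=h'(\bm v,\bm w)+\beta_1(\bm v)\beta_2(\bm w)/\Delta$. In both cases $\tilde h\le e^u+1/\delta\le e^{2u}$ and $\|h-\tilde h\|_1\le2\Delta$.
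\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:chain}}
\begin{proof}
Let $\mathcal D_0$ make all inputs, including $i$, independent and uniform. For $b=\pm1$, let $\mathcal D_b$ be the same except that $\bm y_i=b\bm P\bm x_i$. We may fix the shared randomness so that the protocol succeeds with probability at least $2/3$ under the even mixture of $\mathcal D_{1}$ and $\mathcal D_{-1}$. Put
\[
S_*=(m'^{\,2}N^{2r-1})^{1/(r+1)},\qquad \delta=\frac1{100(r+1)},\qquad H=(r+1)S+\log(1/\delta),
\]
and suppose that $S\le cS_*$ for a small $c=c(r)$. We show that the receiver's view $(i,\pi,\bm V)$, where $\pi$ is the blackboard, has a law under $\mathcal D_b$ within $1/20$ of its law under $\mathcal D_0$ in total variation. The success probability is then at most $0.55$, a contradiction.

\paragraph{The likelihood ratio.} The senders' inputs that produce $\pi$ form a product set, of $\mathcal D_0$-probability $p_\pi$. Given $\pi$, the $r+1$ inputs are therefore independent under $\mathcal D_0$, and each has a density bounded by $1/p_\pi$. Let $f_i$, $g_i$ and $F_j$ be the conditional densities of $\bm x_i$, $\bm y_i$ and $\bm U_j$, and let $K_j$ be the kernel of $F_j$ from Lemma~\ref{lem:ent}. Integrating out the list entries other than the $i^{\rm th}$ gives
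\[
\Pr\nolimits_{\mathcal D_b}(\pi\mid i,\bm V)=p_\pi\int f_i(\bm x)\,g_i(b\bm P\bm x)\prod_jF_j(\bm U_j)\,d\bm x\,d\bm U=p_\pi L(\bm V).
\]
Here $L$ is \eqref{eq:L} with $f=f_i$ and $g=g_i(b\,\cdot)$, as one sees by setting $\bm w_0=\bm x$ and $\bm w_j=\bm U_j\bm V_j\bm w_{j-1}$. The distance to be bounded is thus $\E_{\mathcal D_0}\frac12\int|L-1|\,d\bm V$.

\paragraph{Typical pairs $(i,\pi)$.} There are at most $2^{(r+1)S}$ blackboards, so $\log(1/p_\pi)\le H$ except with probability $\delta$. For such $\pi$, superadditivity of relative entropy with respect to a product measure gives $\sum_i\Ent f_i\le H$ and $\sum_i\Ent g_i\le H$. By Markov's inequality and Lemma~\ref{lem:ent}, outside an event of probability $3\delta$,
\[
\Ent f_i,\ \Ent g_i\le\frac H{\delta m'},\qquad \Ent K_j\le\frac{2H}N\le\frac H{\delta N}.
\]
Apply Lemma~\ref{lem:trunc} to these $r+1$ functions. The resulting densities are bounded by $e^k$ and the kernels by $e^s$, where
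\[
k=\Big\lceil\frac2\delta\Big(\frac H{\delta m'}+1\Big)\Big\rceil\ \le\ s=\Big\lceil\frac2\delta\Big(\frac H{\delta N}+1\Big)\Big\rceil .
\]
If $r=1$ there are no kernels, and we take $s=k$ instead. Let $\tilde L$ be \eqref{eq:L} for the truncated functions. When $\bm V$ and $\bm w$ are uniform, the $2r$ points $\bm w_{j-1},\bm V_j\bm w_{j-1}$ are independent and uniform. Replacing one factor at a time thus gives $\int|L-\tilde L|\le4(r+1)\delta$.

\paragraph{Conclusion.} The assumptions give $S_*\ge m'\sqrt N$. Hence, for large $N$, we have $k\le C_rcS_*/m'$ and $s\le C_rcS_*/N$, with $C_r$ depending only on $r$. If $r\ge2$ then $S_*\le N^2$, and if $r=1$ then $s=k\le C_rc\sqrt N$. In both cases $s\le N/33$ for small $c$. Moreover,
\[
\Lambda\le(33C_rc)^{r+1}\frac{S_*^{\,r+1}}{m'^{\,2}N^{2r-1}}=(33C_rc)^{r+1}.
\]
By Lemma~\ref{lem:mix}, the distance is at most $3\delta+2(r+1)\delta+\frac12\sqrt{(2r+1)\Lambda}$. This is below $1/20$ when $c$ is small.
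\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Memory for One-Pass Leverage Scores)}\label{app:main}
We first show how to encode quadratic forms as leverage scores, and then build the cycle.

\begin{lemma}\label{lem:embed}
Let $m$ be large, and let $\bm B\in\R^{n\times n}$ have singular values in $[1/m,2]$. Let each of $\bm z_1,\ldots,\bm z_{m-n}$ be zero or have norm in $[1,2]$. Form $\bm A$ by placing the rows $m^4\bm z_i\tp$ below $m^7\bm B$ and rounding every entry to the nearest integer. Then the entries of $\bm A$ are at most $m^8$ in absolute value,
\[
\kappa(\bm A)=(1+\mathcal O(1/m))\,\kappa(\bm B),\qquad
\ell(n+i)=(1+\mathcal O(1/m))\,m^{-6}\,\bm z_i\tp(\bm B\tp\bm B)^{-1}\bm z_i .
\]
\end{lemma}
\begin{proof}
The matrix $m^{-7}\bm A$ differs from $\bm B$, padded with zero rows, by at most $2m^{-5/2}+m^{-6}$ in norm. Hence $\|m^{-7}\bm{Av}\|=(1+\mathcal O(1/m))\|\bm{Bv}\|$ uniformly in $\bm v$. This gives the first estimate, and allows us to replace the inverse Gram matrix of $m^{-7}\bm A$ by $(\bm B\tp\bm B)^{-1}$. Zero rows stay zero. Any other added row of $m^{-7}\bm A$ is $m^{-3}\bm z_i+\bm\xi$ with $\|\bm\xi\|\le m^{-13/2}$. Here $\|\bm B^{-\intercal}\bm\xi\|\le m^{-11/2}$, whereas $\|\bm B^{-\intercal}m^{-3}\bm z_i\|\ge m^{-3}/2$.
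\end{proof}

Given an instance of the chain problem, define $\bm O_0,\ldots,\bm O_{4r-1}$ by
\[
\bm O_0=\bm O_{2r}=\bm I,\qquad(\bm O_1,\ldots,\bm O_{2r-1})=(\bm V_1,\bm U_1,\ldots,\bm U_{r-1},\bm V_r),\qquad \bm O_{4r-j}=\bm O_j\tp\quad(0<j<2r).
\]
Split $\R^{4rN}$ into $4r$ blocks of dimension $N$, indexed modulo $4r$. Let $\bm C$ be the orthogonal matrix that maps block $j$ to block $j+1$ by $\bm O_j$. Let $\bm z_i$ have $\bm x_i$ in block $0$, $\bm y_i$ in block $2r$, and zeros elsewhere.

\begin{lemma}\label{lem:cycle}
Let $0<\rho<1$, $\tau=\rho^{2r}$ and $\bm B=\bm I-\rho\bm C$. The singular values of $\bm B$ lie in $[1-\rho,1+\rho]$, and
\[
\bm z_i\tp(\bm B\tp\bm B)^{-1}\bm z_i=\frac{2\big(1+\tau^2+2\tau\langle\bm y_i,\bm P\bm x_i\rangle\big)}{(1-\rho^2)(1-\tau^2)} .
\]
\end{lemma}
\begin{proof}
The first claim holds because $\bm C$ is orthogonal. For the same reason, the Poisson kernel expansion gives $(\bm B\tp\bm B)^{-1}=(1-\rho^2)^{-1}\sum_{l\in\mathbb Z}\rho^{|l|}\bm C^l$. The matrix $\bm C^{2r}$ maps block $0$ to block $2r$ by $\bm P$, and block $2r$ to block $0$ by $\bm P\tp$. So $\bm z_i\tp\bm C^l\bm z_i$ equals $2$ if $l$ is an even multiple of $2r$, equals $2\langle\bm y_i,\bm P\bm x_i\rangle$ if $l$ is an odd multiple of $2r$, and vanishes otherwise. The corresponding sums of $\rho^{|l|}$ are $(1+\tau^2)/(1-\tau^2)$ and $2\tau/(1-\tau^2)$.
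\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The upper bound is Theorem~\ref{thm:opal}. For the lower bound, consider an algorithm with $S$ bits.

\paragraph{Case 1: $q=1$.} Use Lemma~\ref{lem:embed} with $\bm B=\bm I$ and $\bm z_i\in\{\bm0,\bm e_1\}$. A correct output reveals which $\bm z_i$ vanish. Some value of the random string is correct on two thirds of the $2^{m-n}$ patterns, so $S\ge m-n-1$.

\paragraph{Case 2: $q\ge2$.} Let $r\in\{1,q-1\}$, so that $\alpha<\alpha_r(\kappa)$. By continuity, choose $\kappa'\in(1,\kappa)$ with $\alpha<\alpha_r(\kappa')$. Let $\rho=(\kappa'-1)/(\kappa'+1)$, $N=\lfloor n/(4r)\rfloor$ and $m'\le m-n$. From a chain instance, form $\bm B$ and the $\bm z_i$ as in Lemma~\ref{lem:cycle}. Pad $\bm B$ with an identity block and the $\bm z_i$ with zeros, put $\bm z_i=\bm0$ for $i>m'$, and apply Lemma~\ref{lem:embed}. For large $n$ the resulting matrix has $\kappa(\bm A)\le\kappa$, and
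\[
\ell(n+i)=(1+\mathcal O(1/m))\,\gamma\,(1+b\tau)^2 ,
\]
where $\gamma$ does not depend on the inputs. The ratio of the two values is $\alpha_r(\kappa')>\alpha$, up to a factor $1+\mathcal O(1/m)$. A correct estimate of $\ell(n+i)$ therefore reveals $b$.

Column block $j$ of $\bm B$ depends only on $\bm O_j$. Hence column block $0$ of $\bm A$ depends only on the list of $\bm x$'s, block $2r$ only on the list of $\bm y$'s, and every other block on a single rotation. Permuting columns changes neither the scores nor the condition number. So we may stream the columns of each sender in turn, followed by those of the receiver and the padding. Each sender writes the state of the algorithm on the blackboard, and this solves the chain problem with $S$ bits per sender.

Theorem~\ref{thm:chain} with $r=1$ and $m'=m-n$ gives $S=\Omega(m\sqrt n)$. This equals $\Omega(S_q)$ if $m\ge n^{3/2}$. If $m<n^{3/2}$, take also $r=q-1$ and $m'=\min\{m-n,\lfloor N^{3/2}\rfloor\}=\Omega(m)$. This gives $S=\Omega\big((m^2n^{2q-3})^{1/q}\big)$.
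\end{proof}

\subsection{Proof of Theorem~\ref{thm:mape} (Mean Relative Error in One Pass)}
We use the notation of Algorithm~\ref{alg:mopal}. Let $\bm\Sigma=\frac1m\bm X\tp\bm X$, so that $\tr\bm\Sigma\le1$. We condition on the success of the embedding in Step 1, which gives
\begin{equation}\label{eq:T}
\bm\Sigma\preceq\bm T+\bm T\tp,\qquad \tr\bm T\le1 .
\end{equation}
For symmetric $\bm Y$, define
\[
\mathcal Z_k(\bm Y)=\int_0^\infty e^{-t/k}\,e^{-t\bm T}\,\bm Y\,e^{-t\bm T\tp}dt,\qquad \mathcal Z=\sum_{k\in\mathcal K}\mathcal Z_k .
\]

\begin{lemma}\label{lem:Z}
We have (i) $\|e^{-t\bm T}\|\le1$ for $t\ge0$, and $\mathcal Z(\bm\Sigma)\preceq J\bm I$; (ii) $\|\bm Y\|_*^2\le625J\,\langle\bm Y,\mathcal Z(\bm Y)\rangle$ for every symmetric $\bm Y$.
\end{lemma}
\begin{proof}
(i) By \eqref{eq:T},
\[
\tfrac d{dt}\,e^{-t\bm T}e^{-t\bm T\tp}=-e^{-t\bm T}(\bm T+\bm T\tp)e^{-t\bm T\tp}\preceq-e^{-t\bm T}\bm\Sigma\,e^{-t\bm T\tp}.
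\]
Integrating gives both $\|e^{-t\bm T}\|\le1$ and $\mathcal Z_k(\bm\Sigma)\preceq\bm I$.

(ii) We first bound the singular values $\sigma_l(\bm T)$. This step is a form of Matsaev's weak-type estimate for triangular truncation \cite{GK}. Since $\bm T+\bm T\tp\succeq0$ and $\bm T$ is triangular with nonnegative diagonal,
\[
\prod_l\big(1+k^2\sigma_l(\bm T)^2\big)\le\det\big((\bm I+k\bm T)\tp(\bm I+k\bm T)\big)=\prod_d\big(1+k\bm T(d,d)\big)^2\le e^{2k}.
\]
Thus $\|\bm T\|\le3$, and at most $3k$ singular values exceed $1/k$. Write $\bm T=\bm T_1+\bm T_2$, where $\bm T_1$ has rank at most $3k$ and $\|\bm T_2\|\le1/k$.

Let $\bm Z=\mathcal Z_k(\bm Y)$ and $b_k=\langle\bm Y,\bm Z\rangle$. Differentiating the integrand shows that $\bm Y=\bm Z/k+\bm{TZ}+\bm Z\bm T\tp$. Hence
\[
b_k=\|\bm Z\|_F^2/k+\tr\big(\bm Z(\bm T+\bm T\tp)\bm Z\big)\ge\|\bm Z\|_F^2/k .
\]
The matrix $\bm T_1\bm Z+\bm Z\bm T_1\tp$ has rank at most $6k$, and its Frobenius distance from $\bm Y$ is at most $3\|\bm Z\|_F/k\le3\sqrt{b_k/k}$. By the Eckart--Young theorem and Cauchy--Schwarz,
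\[
\sum_{6k<l\le12k}\sigma_l(\bm Y)\le3\sqrt{6b_k}.
\]
For $k=1$ we also have $\|\bm Y\|_F\le7\sqrt{b_1}$, so the twelve largest singular values sum to at most $25\sqrt{b_1}$. These ranges cover all $l\le n$. Therefore $\|\bm Y\|_*\le25\sum_k\sqrt{b_k}\le25(J\sum_kb_k)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:game}
Let $\bm Y(\bm z)=\frac1m\sum_iz_i\bm x_i\bm x_i\tp$. For every symmetric $\bm M$ with $\|\bm M\|\le1$, there is $\bm z\in[-1,1]^m$ such that
\[
\frac1m\sum_i\big|\bm x_i\tp\big(\bm M-\Gamma\,\mathcal Z(\bm Y(\bm z))\big)\bm x_i\big|\le\eta .
\]
\end{lemma}
\begin{proof}
The left side is the maximum over $\bm s\in[-1,1]^m$ of $\langle\bm Y(\bm s),\bm M-\Gamma\mathcal Z(\bm Y(\bm z))\rangle$, which is affine in each of $\bm s$ and $\bm z$. By the minimax theorem, it suffices to answer each $\bm s$ with some $\bm z$. Take $\bm z=\bm s$, and put $y=\|\bm Y(\bm s)\|_*$. By Lemma~\ref{lem:Z}(ii), the value is at most $y-\Gamma y^2/(625J)\le625J/(4\Gamma)\le\eta$.
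\end{proof}

\begin{lemma}\label{lem:core}
Suppose that $1/\eta\le m^{\mathcal O(1)}$ and that the entries of $\bm X$ have a known common denominator of size $m^{\mathcal O(1)}$. Then Algorithm~\ref{alg:mopal} runs in one pass with $(m+n^2)(\eta^{-1}\log m)^{\mathcal O(1)}$ bits. For each fixed $\bm M$, given \eqref{eq:T}, it satisfies $\E\,\frac1m\sum_i|\hat f_i-\bm x_i\tp\bm M\bm x_i|\le4\eta$.
\end{lemma}
\begin{proof}
\emph{Implementation.} After $d$ columns, the stored sketch determines the leading $d\times d$ block of $\bm T$. As $\bm T$ is lower triangular, this block determines the first $d$ rows of $e^{-t\bm T}$, and these rows vanish beyond position $d$. So the $d^{\rm th}$ coordinate of every $\bm w_\nu$ is known, and the update $\bm x_i(d)\,(\bm w_\nu(d))_\nu$ can be passed to the samplers and the sketch of $\bm v_i$. We round the coordinates $\bm w_\nu(d)$ to multiples of $m^{-C}$, so that (F3) applies. For large $C$ this adds at most $\eta$ to the error, and we ignore it below. The stored rows and $\bm{\Phi X}$ take $n^2(\eta^{-1}\log m)^{\mathcal O(1)}$ bits, and Step 3 takes $mp(\log m)^{\mathcal O(1)}$ bits.

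\emph{Good coefficients exist.} Let $\err(\bm c)=\frac1m\sum_i|\bm x_i\tp(\bm M-\Gamma\bm H(\bm c))\bm x_i|$. Take $\bm z$ from Lemma~\ref{lem:game}, and put $c^*_\nu=z_{i_\nu}$. By Step 2 and Lemma~\ref{lem:Z}(i),
\[
\E\bm H(\bm c^*)=\mathcal Z(\bm Y(\bm z)),\qquad \E\bm H(\bm1)=\mathcal Z(\bm\Sigma)\preceq J\bm I,\qquad\|\bm w_\nu\|^2\le1/p .
\]
The variance of $\bm x_i\tp\bm H(\bm c^*)\bm x_i$ is at most $\sum_\nu\E\langle\bm x_i,\bm w_\nu\rangle^4\le J/p$. Hence $\E\err(\bm c^*)\le\eta+\Gamma\sqrt{J/p}$.

\emph{Validation finds good coefficients.} The matrices $\bm w_\nu\bm w_\nu\tp$ have nonnegative inner products, so $\|\bm H(\bm c)\|_F\le\|\bm H(\bm1)\|_F$ for every feasible $\bm c$. Also $\E\|\bm H(\bm1)\|_F^2\le J^2n+Jnp/p^2\le2J^2n$.

Condition on the probes. Let $\bm x'_l$ be the validation rows, and let $\epsilon_l$ be independent random signs. Symmetrization and the contraction principle for $1$-Lipschitz functions \cite[Chapter 4]{LT} give the standard bound for an empirical minimizer,
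\[
\E\err(\hat{\bm c})-\err(\bm c^*)\le\frac{2\Gamma}{np}\,\E\sup_{\bm c}\Big\langle\bm H(\bm c),\sum_{l=1}^{np}\epsilon_l\bm x'_l(\bm x'_l)\tp\Big\rangle\le\frac{2\Gamma\|\bm H(\bm1)\|_F}{\sqrt{np}} .
\]
Averaging over the probes, $\E\err(\hat{\bm c})\le\eta+(1+2\sqrt2)\Gamma J/\sqrt p\le2\eta$.

\emph{Read-out.} The number $\bm x_i\tp\bm H(\hat{\bm c})\bm x_i$ is $\|\bm v_i\|^2$ times the mean of $\hat c_\nu$ under the law $\bm v_i(\nu)^2/\|\bm v_i\|^2$. The randomness of Step 3 is independent of the probes and of $\hat{\bm c}$, and $|\hat c_\nu|\le1$. By (F1) and (F3), the conditional expectation of $|\hat f_i-\Gamma\bm x_i\tp\bm H(\hat{\bm c})\bm x_i|$ is at most $3\Gamma\|\bm v_i\|^2/\sqrt p$. Since $\E\|\bm v_i\|^2\le J$, this contributes at most $\eta$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:mape}}
\begin{proof}
If $\kappa/\varepsilon\ge n$, store $\bm A$. Otherwise, maintain the squared norms of the rows $\bm u_i\tp$ of $\bm A$, and store $\bm\Phi'\bm A$ for an $(\varepsilon/4)$-embedding $\bm\Phi'$. Let $h_0=\lceil9\log_2m\rceil$. For $h=0,\ldots,h_0$, let $\bm x_i^{(h)}$ be $2^{-h}\bm u_i$, with the first coordinate at which its running norm would exceed $1$, and all later coordinates, set to zero. These vectors can be generated column by column. Run Algorithm~\ref{alg:mopal} on each of the $h_0+1$ matrices, with
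\[
\eta=\frac{\varepsilon}{240\kappa^2(h_0+1)},\qquad \bm M=\frac{\tilde{\bm G}^{-1}}{\|\tilde{\bm G}^{-1}\|},\qquad\tilde{\bm G}=(\bm\Phi'\bm A)\tp\bm\Phi'\bm A .
\]
By (F2), we may arrange that all embeddings succeed with probability at least $9/10$. Condition on them; this fixes $\bm M$.

A nonzero integer row satisfies $2^{h-1}<\|\bm u_i\|\le2^h$ for one $h$ in our range, and then $\bm x_i^{(h)}=2^{-h}\bm u_i$. Output $\hat\ell(i)=4^h\|\tilde{\bm G}^{-1}\|\hat f_i^{(h)}$. The quantity $\bm u_i\tp\tilde{\bm G}^{-1}\bm u_i$ approximates $\ell(i)$ with relative error at most $\varepsilon/3$, and $4^h\|\tilde{\bm G}^{-1}\|\le6\kappa^2\ell(i)$. Hence
\[
\mathtt{MAPE}\le\frac\varepsilon3+6\kappa^2\sum_{h=0}^{h_0}\frac1m\sum_i\big|\hat f_i^{(h)}-(\bm x_i^{(h)})\tp\bm M\bm x_i^{(h)}\big| .
\]
By Lemma~\ref{lem:core}, the last term has mean at most $\varepsilon/10$. It exceeds $\varepsilon/2$ with probability at most $1/5$, so the total failure probability is below $1/3$.
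\end{proof}

\subsection{Proof of Proposition~\ref{prop:kappa} (Necessity of Conditioning)}
\begin{proof}
Let $N=\min\{n-2,\lfloor\kappa^2/49\rfloor\}$. Draw uniform $\bm b_1,\ldots,\bm b_{m-n}\in\{0,1\}^N$, and put $\bm z_i=(\bm b_i/\sqrt N,1,0,\ldots,0)$. For $j\le N$, let $\bm B$ be the identity with its last column replaced by $\cos\varphi\,\bm e_j+\sin\varphi\,\bm e_n$, where $\cot\varphi=\sqrt{8N}$. Then
\[
\kappa(\bm B)=\frac{1+\cos\varphi}{\sin\varphi}\le6\sqrt N\le\frac{6\kappa}7,\qquad
\bm z_i\tp(\bm B\tp\bm B)^{-1}\bm z_i=\|\bm z_i\|^2+8\,\bm b_i(j).
\]
The latter is at most $2$ or at least $9$. In the matrix of Lemma~\ref{lem:embed}, an estimate of $\ell(n+i)$ with relative error at most $1/2$ therefore reveals $\bm b_i(j)$. If $\mathtt{MAPE}\le1/100$, at least $96\%$ of these $m-n$ rows have such an estimate.

The first $n-1$ columns do not depend on $j$, and the last does not depend on the bits. So the state before the last column, together with the random string, predicts a uniformly chosen bit with probability at least $0.64$. By Fano's inequality and the independence of the bits, $S=\Omega((m-n)N)$.
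\end{proof}

\end{document}
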